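\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\JH}{J_{\mathrm H}}
\newcommand{\JB}{J_{\mathrm B}}
\newcommand{\JR}{J_{\mathrm R}}
\newcommand{\NB}{N_{\mathrm B}}
\newcommand{\NR}{N_{\mathrm R}}
\newcommand{\bx}{\mathbf x}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\par}

\begin{document}
\title{The Csisz\'ar--K\"orner formula holds for all classical receivers
only if the wiretapper's states commute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study wiretap channels with a finite input alphabet, a classical
receiver and a finite-dimensional quantum wiretapper. For every wiretapper
whose states do not all commute, and every $k$, we find a receiver with
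binary output for which the $k$-letter Csisz\'ar--K\"orner expression is
zero and the secrecy capacity is positive. For binary inputs, noncommuting
states and a receiver with positive transition probabilities, no finite
block length reaches the boundary of the zero-capacity set. We also give a
single-letter test for positive capacity. Under the standard symmetric
collective attacks, it shows that one-way BB84 and six-state key
distribution tolerate error rates of $13.39\%$ and $15.1\%$.
\end{abstract}

\section{Introduction}
In Wyner's wiretap channel \cite{Wyn}, a sender communicates with a
legitimate receiver while a wiretapper listens. When all parties are
classical, the secrecy capacity is given by the single-letter formula of
Csisz\'ar and K\"orner \cite{CK}. Cai, Cai and Deppe \cite{CCD} considered
the hybrid model in which only the wiretapper is quantum, and allowed the
channels to depend on a state known to the sender. Their Theorem~1 asserts
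that the classical formula remains valid with the wiretapper's mutual
information replaced by the Holevo quantity.

This rate is achievable, but it is not always optimal. Tikku, Berta and
Renes \cite{TBR}, building on \cite{SRS}, gave a binary example where the
single-letter expression vanishes and the capacity does not. For quantum
inputs, any fixed number of letters can be insufficient, both for channels
of growing dimension \cite{ES} and for weakly depolarizing channels
\cite{Low}. Private capacity can also be superactivated \cite{ZW2}; see
\cite{Cub,Unc} for related results on quantum capacity. All these results
concern particular families of channels. They leave open for which quantum
wiretappers the formula of \cite{CCD} is correct, and for which it can be
repaired by using blocks of a fixed length.

We answer both questions for finite alphabets and finite dimensions. Write
$C_k(W,V)$ for the $k$-letter expression and $C(W,V)$ for the secrecy
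capacity, where $W$ leads to the receiver and $V$ to the wiretapper. Our
main result, Theorem~\ref{main}, says that there is a $k$ with
$C_k(W,V)=C(W,V)$ for all classical $W$ if and only if the states of $V$
commute. In every other case, and for every $k$, some $W$ with binary
output satisfies
\[C_k(W,V)=0<C(W,V).\]
No assumption on rank or symmetry is made, and the commutators may be
arbitrarily small.

The hybrid model also describes one-way quantum key distribution.
Preprocessing of single bits tolerates error rates of $12.4\%$ for BB84
and $14.1\%$ for the six-state protocol \cite{KGR}. Numerical work with
long blocks raised these to $12.9\%$ \cite{SRS} and $14.59\%$ \cite{KR},
the best earlier values known to us. For the same symmetric collective
attacks we obtain $13.39\%$ and $15.1\%$ analytically. We also prove that
no finite block length attains either true threshold.

Section~\ref{prel} collects definitions and known results.
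Section~\ref{zero} derives necessary conditions for zero capacity.
Section~\ref{gen} proves the main theorem and its version for compound
channels. Section~\ref{bin} treats binary inputs and key distribution.

\section{Wiretap Channels with a Quantum Wiretapper}\label{prel}
Throughout, $A$ and $B$ are finite sets, $P(A)$ is the set of
distributions on $A$, and $H$ is a Hilbert space of finite dimension. The
receiver's channel is a map $W:A\to P(B)$. It is \emph{positive} if all
$W(y|x)>0$. The wiretapper's channel $V$ assigns a state $\rho_x$ on $H$
to each $x\in A$. It is \emph{commutative} if all $\rho_x$ commute.

For $\bx\in A^k$ put $\rho_\bx=\rho_{x_1}\otimes\dots\otimes\rho_{x_k}$.
For a function $\Delta$ on $A^k$ we write
$V\Delta=\sum_\bx\Delta(\bx)\rho_\bx$, and likewise $W\Delta$. The kernel
of this map for $k=1$ is denoted by $\ker V$. Define
\[C_k(W,V)=\frac1k\max_{U\to X^k}\bigl(I(U;Y^k)-\chi(U;Z^k)\bigr),\]
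where $U$ is a finite random variable, and $Y^k$ and $Z^k$ are the outputs
of $W$ and $V$. Each $C_k$ is continuous in $(W,V)$, and $C_k=0$ implies
$C_j=0$ for $j\le k$. We use three coding theorems.
\begin{itemize}
\item The secrecy capacity, with vanishing error and vanishing total
leakage, is $C=\sup_kC_k$ \cite{Dev,CWY}.
\item If $V$ is commutative, then $C=C_k=C_1$ \cite{CK}.
\item A finite compound channel $(W_t,V_t)_{t=1}^T$ with channel state
information (CSI) at the sender has secrecy capacity $\min_tC(W_t,V_t)$;
see \cite[Theorem~2]{CCD} and \cite{BCCD}.
\end{itemize}

We need several standard quantum Fisher informations \cite{Petz}. Let
$\rho\ge0$ have eigenvalues $r_i$, and let $D_{ij}$ be the entries of an
operator $D$ in its eigenbasis. For $0\le\lambda\le1$ put
\begin{align}
J_\lambda(D;\rho)&=\sum_{i,j}
\frac{|D_{ij}|^2}{\lambda r_i+(1-\lambda)r_j}\notag\\
&=\sup_G\,\bigl\{2\operatorname{Re}\tr G^*D-\lambda\tr G^*\rho G\notag\\
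&\hspace{2.3cm}-(1-\lambda)\tr G\rho G^*\bigr\},\label{var}
\end{align}
where $0/0=0$ and $c/0=\infty$ for $c>0$. Let $\mu$ be the semicircle law
$\frac8\pi\sqrt{\lambda(1-\lambda)}\,d\lambda$ on $[0,1]$. With
$u=2\lambda-1$ and $|b|\le1$, it satisfies
\begin{equation}\label{semi}
\int u^2\,d\mu=\frac14,\qquad
\int\frac{d\mu}{1+bu}=\frac2{1+\sqrt{1-b^2}}.
\end{equation}
The Hellinger (or Wigner--Yanase), Bogoliubov--Kubo--Mori and right
logarithmic informations are
\begin{align*}
\JH&=\int J_\lambda\,d\mu
=\sum_{i,j}\frac{4|D_{ij}|^2}{(\sqrt{r_i}+\sqrt{r_j})^2},\\
\JB&=\int_0^1J_\lambda\,d\lambda
=\sum_{i,j}\frac{|D_{ij}|^2}{L(r_i,r_j)},\\
\JR&=J_1,
\end{align*}
where $L(r,s)=(r-s)/\ln(r/s)$ is the logarithmic mean. When finite, $\JR$
equals $\tr D^*\rho^{-1}D$, with the inverse taken on the support. On
diagonal operators all of them reduce to $J(d;r)=\sum_y|d(y)|^2/r(y)$.

By (\ref{var}), all these functions are jointly convex, lower
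semicontinuous, and nonincreasing in $\rho$. For Hermitian $D$ and real
$a$, each of them satisfies
\begin{equation}\label{shift}
J_\bullet(D+a\rho;\rho)=J_\bullet(D;\rho)+2a\tr D+a^2\tr\rho.
\end{equation}
For distinct $r,s>0$ we have
$\frac14(\sqrt r+\sqrt s)^2>L(r,s)>\frac{2rs}{r+s}$. Hence, for Hermitian
$D$,
\begin{equation}\label{order}
\JH(D;\rho)\le\JB(D;\rho)\le\JR(D;\rho).
\end{equation}
The last two terms are finite exactly when $D$ is supported on the support
of $\rho$. In that case both inequalities are equalities if $[D,\rho]=0$,
and both are strict otherwise.

Finally, let $Q$ be an orthogonal projector. Restricting (\ref{var}) to
multiples of $QD$, or to operators $G=QGQ$, gives
\begin{align}
\|QD\|_2^2&\le\tr(Q\rho)\,\JR(D;\rho),\label{proj}\\
\JR(QDQ;Q\rho Q)&\le\JR(D;\rho),\label{comp}
\end{align}
whenever $\JR(D;\rho)$ is finite.

The following criterion is standard; compare \cite{vD,TBR,Hir}.

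\begin{Lemma}\label{hess}
$C_k(W,V)=0$ if and only if
\begin{equation}\label{ln}
J(W\Delta;WP)\le\JB(V\Delta;VP)
\end{equation}
for all $P\in P(A^k)$ and all real $\Delta$ on $A^k$ with sum zero. In
this case (\ref{ln}) holds for all complex $\Delta$.
\end{Lemma}
\begin{IEEEproof}
$C_k=0$ means that $P\mapsto H(WP)-S(VP)$ is convex, where $H$ and $S$
denote the Shannon and von Neumann entropies. At a strictly positive $P$,
its Hessian is a positive multiple of
$\JB(V\Delta;VP)-J(W\Delta;WP)$.

For an arbitrary $P$, let $P_\epsilon$ be its mixture with weight
$\epsilon$ of the uniform distribution. Then
\[\JB(V\Delta;VP_\epsilon)\le\JB(V\Delta;VP)/(1-\epsilon),\]
and lower semicontinuity of $J$ gives (\ref{ln}) at $P$.
Identity (\ref{shift}) removes the restriction on the sum. For complex
$\Delta$, each side is the sum of its values at the real and imaginary
parts.
\end{IEEEproof}

\section{Wiretap Channels with Zero Capacity}\label{zero}
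Lemma~\ref{hess} bounds the receiver's Fisher information by an arithmetic
mean of the $J_\lambda$. Zero capacity forces a smaller, harmonic mean.

\begin{Theorem}\label{test}
Suppose that $C(W,V)=0$.

(a) For all $k$, all $P\in P(A^k)$ and all real $\Delta$,
\[J(W\Delta;WP)\le\JH(V\Delta;VP).\]

(b) If $P\in P(A)$ is strictly positive, $\Delta$ is real with sum zero,
and $W\Delta\ne0$, then
\begin{equation}\label{harm}
\int\frac{d\mu(\lambda)}{J_\lambda(V\Delta;VP)}
\le\frac1{J(W\Delta;WP)}.
\end{equation}
\end{Theorem}

Part (a) uses noisy repetition codes, as in \cite{SRS}, and compares their
Chernoff exponents, as is done for advantage distillation \cite{SLT}. The
link between that exponent and $\JH$ appears in \cite{Aud}. Part (b)
applies the argument for Stam's inequality \cite{Stam} separately to each
$\lambda$.

\begin{IEEEproof}
\step{1) Repetition}
Let $P,P'\in P(A^k)$ be strictly positive. Encode a uniform bit $U$ by the
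distributions $(P\otimes P')^{\otimes m}$ and $(P'\otimes P)^{\otimes m}$,
and call the outputs $Y$ and $Z$. The binary entropy of $q$ is at most
$2\sqrt{q(1-q)}$ bits, so
\[H(U|Y)\le\Bigl(\sum_y\sqrt{WP(y)\,WP'(y)}\Bigr)^{2m}.\]
Let $e_m$ be the wiretapper's least probability of error in guessing $U$.
Conditional entropy dominates conditional min-entropy, which equals
$-\log_2(1-e_m)$ \cite{KRS}. Thus $H(U|Z)\ge e_m$.

For two equiprobable states $\omega_0^{\otimes m},\omega_1^{\otimes m}$,
the theorem of Nussbaum and Szko\l a \cite{NS} states that
\[\liminf_{m\to\infty}e_m^{1/m}\ge
\inf_{0<s<1}\tr\omega_0^s\omega_1^{1-s}.\]
Here $\omega_0=VP\otimes VP'$ and $\omega_1=VP'\otimes VP$. The trace is
convex in $s$ and symmetric about $1/2$, so the infimum is
$(\tr\sqrt{VP}\sqrt{VP'})^2$.

Since $C=0$, we have $H(U|Z)\le H(U|Y)$ for every $m$. Comparing exponents
gives
\[\|\sqrt{WP}-\sqrt{WP'}\|_2\le\|\sqrt{VP}-\sqrt{VP'}\|_2.\]
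Put $P'=P+\epsilon\Delta$, with $\Delta$ of sum zero, and let
$\epsilon\to0$. The derivative of the square root in direction $D$ has
entries $D_{ij}/(\sqrt{r_i}+\sqrt{r_j})$. This proves (a) for these $P$
and $\Delta$. The general case follows as in Lemma~\ref{hess}.

\step{2) A common random shift}
Abbreviate $j=J(W\Delta;WP)>0$ and $j_\lambda=J_\lambda(V\Delta;VP)$. By
(a), $V\Delta\neq0$, so $j_\lambda\ge\|V\Delta\|_2^2>0$.

Fix $s>0$. Let $q$ be a smooth, compactly supported density on
$\mathbb R$ with second moment $s$. Put $\psi=-q'/q$ where $q>0$, and
$I=\int q\psi^2$. By smoothly truncating $\sqrt q$ for a Gaussian and
rescaling, we can make $I$ arbitrarily close to $1/s$.

For large $m$, $P_z=P+z\Delta/\sqrt m$ is a distribution for all $z$ in
the support of $q$. Define
\[\bar P=\int q(z)P_z^{\otimes m}dz,\qquad
\bar\Delta=\int q(z)\,\partial_zP_z^{\otimes m}dz.\]
Integration by parts shows that, for every real $\beta$,
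\[\bar\Delta=\int q(z)\bigl(\beta\,\partial_zP_z^{\otimes m}
+(1-\beta)\psi(z)P_z^{\otimes m}\bigr)dz.\]
Fisher information is additive over independent copies, so
\[J_\lambda(V\partial_zP_z^{\otimes m};VP_z^{\otimes m})
=J_\lambda(V\Delta;VP_z).\]
As $P_z\ge(1-o(1))P$, this is at most $(1+o(1))j_\lambda$, uniformly in
$z$ and $\lambda$, for $m\to\infty$. Joint convexity and (\ref{shift})
give
\[J_\lambda(V\bar\Delta;V\bar P)\le
(1+o(1))\bigl(\beta^2j_\lambda+(1-\beta)^2I\bigr).\]
Choose $\beta=I/(I+j_\lambda)$ for each $\lambda$ and integrate:
\begin{equation}\label{eve}
\JH(V\bar\Delta;V\bar P)\le(1+o(1))\int\frac{d\mu}{1/I+1/j_\lambda}.
\end{equation}

For the receiver, consider the statistic
\[\hat z=\frac1{j\sqrt m}\sum_{i=1}^m\frac{W\Delta(y_i)}{WP(y_i)}.\]
With input $P_z^{\otimes m}$ it has mean $z$ and variance $1/j+o(1)$. Its
sum against $W\bar\Delta$ is therefore $1$, and its second moment under
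$W\bar P$ is $s+1/j+o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bob}
J(W\bar\Delta;W\bar P)\ge\frac1{s+1/j+o(1)}.
\end{equation}
Combine (\ref{eve}), (\ref{bob}) and (a). Letting $m\to\infty$ and then
$I\to1/s$, we obtain
\[\frac1{s+1/j}\le\int\frac{d\mu}{s+1/j_\lambda}.\]
The terms of order $s^{-2}$, as $s\to\infty$, give (\ref{harm}).
\end{IEEEproof}

The next lemma describes what must happen when a fixed block length
reaches a channel of zero capacity.

\begin{Lemma}\label{contact}
Let $W$ be positive and $C(W,V)=0$. Suppose that $(W_n,V_n)\to(W,V)$, that
$W_n$ and $V_n$ vanish on $\ker V$, and that $C_k(W_n,V_n)>0$ for a fixed
$k$ and all $n$. Then there are $P\in P(A^k)$ and a real $\Delta$ of sum
zero with
\begin{equation}\label{touch}
0<J(W\Delta;WP)=\JR(V\Delta;VP)<\infty.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Choose $P_n$ and real $\Delta_n$ of sum zero that violate (\ref{ln}) for
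$(W_n,V_n)$. The kernel of $V^{\otimes k}$ is spanned by tensors with a
factor in $\ker V$. Its elements have sum zero and are annihilated by
$W_n$ and $V_n$. We may therefore take $\Delta_n$ to be a unit vector
orthogonal to this kernel.

A subsequence of $(P_n,\Delta_n)$ converges to some $(P,\Delta)$ with
$V\Delta\ne0$. Since $W$ is positive, the receiver's Fisher information
converges to a finite limit. Lower semicontinuity and
Theorem~\ref{test}(a) give
\[\JB(V\Delta;VP)\le J(W\Delta;WP)\le\JH(V\Delta;VP).\]
By the equality condition in (\ref{order}), $V\Delta$ commutes with $VP$.
All three terms then equal $\JR(V\Delta;VP)>0$.
\end{IEEEproof}

\section{Wiretap Channels with an Arbitrary Finite Input Alphabet}
\label{gen}

\begin{Theorem}\label{main}
Let $V$ have a finite input alphabet and finite output dimension.

(a) If $V$ is commutative, then $C(W,V)=C_1(W,V)$ for every classical
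channel $W$.

(b) Otherwise, for every $k$ there is a positive classical channel $W$
with two output letters such that
\[C_1(W,V)=\dots=C_k(W,V)=0<C(W,V).\]
\end{Theorem}

Part (a) is the theorem of \cite{CK}. For (b), restrict $H$ so that
$\bar\rho=\sum_x\rho_x$ is positive definite. Let $\mathcal K$,
$\mathcal C$ and $\mathcal L$ be the convex hull, the convex cone and the
real span of the $\rho_x$. For $D\in\mathcal L$ and
$\bullet\in\{\mathrm B,\mathrm R\}$ define
\[N_\bullet(D)=\min_{\rho\in\mathcal K}\sqrt{J_\bullet(D;\rho)}.\]
Optimizing over the trace of $\rho$ gives
\begin{equation}\label{norm}
2N_\bullet(D)=\min_{\rho\in\mathcal C}
\bigl(J_\bullet(D;\rho)+\tr\rho\bigr).
\end{equation}
Joint convexity shows that $\NB$ and $\NR$ are norms on $\mathcal L$. They
satisfy $\NB\le\NR$, and both equal $1$ on $\mathcal K$. We first show
that they detect noncommutativity.

\begin{Lemma}\label{rigid}
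If $\NB=\NR$ on $\mathcal L$, then $V$ is commutative.
\end{Lemma}
\begin{IEEEproof}
Write $N$ for the common norm and put $d(D)=2N(D)-2\tr D$. By
(\ref{shift}) and (\ref{norm}),
\[d(D)=\min_{\rho\in\mathcal C}\JB(D-\rho;\rho)
=\min_{\rho\in\mathcal C}\JR(D-\rho;\rho).\]
At a minimizer $\rho$ of the second expression, the two informations must
agree. Hence $[D,\rho]=0$. Such a minimizer has trace $N(D)$.

Fix a vertex $\sigma$ of the polytope $\mathcal K$, and let $Q$ project
onto its kernel. It suffices to prove that $\sigma$ commutes with
$\mathcal L$. Given $E\in\mathcal L$ and $\epsilon>0$, put
$D_\epsilon=\sigma+\epsilon E$. Choose a minimizer $\rho_\epsilon$ as
above, and put $X_\epsilon=D_\epsilon-\rho_\epsilon$. Then
\begin{equation}\label{comm}
[D_\epsilon,X_\epsilon]=0,\qquad
\JR(X_\epsilon;\rho_\epsilon)=d(D_\epsilon).
\end{equation}
All limits below are for $\epsilon\to0$. By (\ref{proj}),
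$\|X_\epsilon\|_2^2=O(d(D_\epsilon))$. Since $d(\sigma)=0$, it follows
that $X_\epsilon\to0$ and $\rho_\epsilon\to\sigma$.

We use one estimate twice. If $QMQ=0$, then evaluation in an eigenbasis of
$\sigma$ gives, as $\delta\to0$,
\begin{equation}\label{log}
\JB(M;\rho)=O(\ln(1/\delta))
\quad\text{for }\rho\ge\sigma+\delta\,\mathrm{id}.
\end{equation}
Let $\mathcal N=\{E\in\mathcal L:QEQ=0\}$.

\step{1) Every $E\in\mathcal N$ satisfies $QE=0$}
Use the candidate $\rho=\sigma+\epsilon^2\bar\rho$ in the minimum with
$\JB$. The triangle inequality for $\sqrt{\JB(\cdot\,;\rho)}$ and
(\ref{log}) give
$d(D_\epsilon)=O(\epsilon^2\ln(1/\epsilon))=o(\epsilon)$.

Put $w=\tr Q\rho_\epsilon=-\tr QX_\epsilon$. By (\ref{proj}),
\[w^2/\dim H\le\|QX_\epsilon\|_2^2\le w\,d(D_\epsilon).\]
Thus $w=o(\epsilon)$ and $QX_\epsilon=o(\epsilon)$.

If $\tr Q\rho_x=0$, then $Q\rho_x=0$. As $A$ is finite, there is therefore
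a constant $c$ with $\|Q\rho\|_2\le c\tr Q\rho$ on $\mathcal C$. Hence
$\epsilon QE=QX_\epsilon+Q\rho_\epsilon=o(\epsilon)$, and $QE=0$.

\step{2) $\mathcal N$ commutes with $\sigma$}
By part 1, $\|E\|_\sigma^2=\JR(E;\sigma)$ defines a Euclidean norm on
$\mathcal N$. The cone
$\mathcal T=(\mathcal C+\mathbb R\sigma)\cap\mathcal N$ is polyhedral,
hence closed. Since $\sigma$ is a vertex, the largest subspace in
$\mathcal T$ is $\mathbb R\sigma$. The polar cone of $\mathcal T$,
together with $\sigma$, therefore spans $\mathcal N$.

Take $E$ in this polar cone. The candidate $\rho=\sigma$ gives
$d(D_\epsilon)\le\epsilon^2\|E\|_\sigma^2$. Thus $X_\epsilon/\epsilon$ is
bounded and has a limit point $X\in\mathcal L$. By (\ref{comm}) and lower
semicontinuity,
\[[\sigma,X]=0,\qquad\JR(X;\sigma)\le\|E\|_\sigma^2.\]
In particular $X\in\mathcal N$. The difference $T=E-X$ is a limit of
$(\rho_\epsilon-\sigma)/\epsilon$, so $T\in\mathcal T$. Polarity gives
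\[\|E\|_\sigma^2\ge\|E-T\|_\sigma^2\ge\|E\|_\sigma^2+\|T\|_\sigma^2.\]
Hence $T=0$, and $E=X$ commutes with $\sigma$.

\step{3) $\mathcal L$ commutes with $\sigma$}
If $Q=0$, we are done. Otherwise take a positive definite
$\tau\in\mathcal K$; such states span $\mathcal L$. Put $E=-\tau$ and
$\tau_Q=Q\tau Q$.

For each $\gamma\in(0,1)$ and all small $\epsilon$, a Schur complement
shows that $\sigma+\epsilon\tau\ge(1-\gamma)\epsilon\tau_Q$. Consequently,
\[\JB(\tau_Q;\sigma+\epsilon\tau)\le
\frac{\tr\tau_Q}{(1-\gamma)\epsilon}.\]
Apply (\ref{log}) to $\tau-\tau_Q$ and use the triangle inequality. The
candidate $\rho=\sigma+\epsilon\tau$ then gives
\begin{equation}\label{up}
d(D_\epsilon)\le4\epsilon^2\JB(\tau;\sigma+\epsilon\tau)
\le4\epsilon\tr\tau_Q+o(\epsilon).
\end{equation}

Put $T_\epsilon=Q\rho_\epsilon Q/\epsilon$, so that
$QX_\epsilon Q=-\epsilon(\tau_Q+T_\epsilon)$. By (\ref{comp}) and
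(\ref{shift}),
\begin{align*}
d(D_\epsilon)&\ge\epsilon\JR(\tau_Q+T_\epsilon;T_\epsilon)\\
&=4\epsilon\tr\tau_Q+\epsilon\JR(\tau_Q-T_\epsilon;T_\epsilon).
\end{align*}
With (\ref{up}) and (\ref{proj}), this yields
$\|\tau_Q-T_\epsilon\|_2^2=o(1)\tr T_\epsilon$. Thus $T_\epsilon$ is
bounded and tends to $\tau_Q$.

It follows that $Q(X_\epsilon+2\epsilon\tau)Q=o(\epsilon)$. The map
$M\mapsto QMQ$ on $\mathcal L$ has kernel $\mathcal N$, so
\[X_\epsilon=-2\epsilon\tau+M_\epsilon+o(\epsilon),
\qquad M_\epsilon\in\mathcal N.\]
Using (\ref{comm}), part 2 and $X_\epsilon\to0$, we obtain
\[0=[\sigma,X_\epsilon]-\epsilon[\tau,X_\epsilon]
=-2\epsilon[\sigma,\tau]+o(\epsilon).\]
Hence $[\sigma,\tau]=0$.
\end{IEEEproof}

In the following proof we represent the receiver's output by an operator
with the same mean and no larger second moment. This resembles the signed
lifts of Zhu and Wang \cite{ZW1}, but our operator need not be Hermitian.

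\begin{IEEEproof}[Proof of Theorem~\ref{main}(b)]
\step{1) Choice of the receiver}
By Lemma~\ref{rigid}, some $D_0\in\mathcal L$ has $\NB(D_0)<\NR(D_0)=1$.
The Hahn--Banach theorem gives a real linear functional $g$ on
$\mathcal L$ with
\begin{equation}\label{hb}
g(D_0)=1,\qquad|g(D)|\le\NR(D)\quad(D\in\mathcal L).
\end{equation}
In particular $|g(\rho_x)|\le1$. For $0\le a<1$ define the positive
channel
\[W_a(y|x)=\tfrac12\bigl(1+a\,y\,g(\rho_x)\bigr),\qquad y\in\{1,-1\}.\]
It vanishes on $\ker V$.

If $V\Delta=D_0$, the Cauchy--Schwarz inequality gives
$J(W_a\Delta;W_aP)\ge a^2$ for all $P$. By Lemma~\ref{hess},
$C_1(W_a,V)>0$ for $a>\NB(D_0)$. Also $C(W_0,V)=0$, and the condition
$C=0$ is closed. Hence there is a largest $a_*<1$ with $C(W_{a_*},V)=0$.

Fix $k$. We claim that $C_k(W_a,V)=0$ for all $a>a_*$ close enough to
$a_*$, which proves the theorem. Write $W=W_{a_*}$ and
$h_x=a_*g(\rho_x)$. By Lemma~\ref{contact}, it suffices to rule out
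(\ref{touch}).

\step{2) An operator for the receiver's output}
We show that some operator $G$ satisfies
\begin{equation}\label{G}
\tr\rho_xG=h_x,\qquad\tr\rho_xG^*G\le1\qquad(x\in A).
\end{equation}
The equalities define a nonempty complex affine space $\mathcal G$.
Consider the vectors in $\mathbb R^A$ that dominate $(\tr\rho_xG^*G)_x$
for some $G\in\mathcal G$. They form a convex set, which is closed because
$\bar\rho>0$. If it does not contain $(1,\dots,1)$, separation gives
$P\in P(A)$ such that, with $\rho=VP$,
\[\gamma:=\inf_{G\in\mathcal G}\tr\rho G^*G>1.\]
This remains true after mixing in a small amount of the uniform
distribution. We may thus assume $\rho>0$.

Let $G$ be the minimizer. The functional $G'\mapsto\tr\rho G^*G'$ vanishes
whenever all $\tr\rho_xG'$ vanish. Therefore $\rho G^*=V\Delta$ for a
complex $\Delta$, and
\[\sum_x\Delta(x)h_x=\gamma=\JR(V\Delta;\rho).\]

Apply (\ref{ln}) to $P^{\otimes n}$ and $\Delta^{\otimes n}$. Pairing with
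$y_1\cdots y_n$ shows that the left side is at least $\gamma^{2n}$. For
the right side, use $L(r,s)\ge r/(1+|\ln(r/s)|)$ and the multiplicativity
of $\JR$. If $\kappa$ is the condition number of $\rho$, we get
\[\gamma^{2n}\le(1+n\ln\kappa)\gamma^n\]
for all $n$. This contradicts $\gamma>1$ and proves (\ref{G}).

\step{3) The case of equality}
Fix $G$ as in (\ref{G}), and put
\[v_x=\tr\rho_x(G-h_x)^*(G-h_x).\]
Then $0\le v_x\le1-h_x^2$, and $1-h_x^2>0$.

A real function $f$ on $\{1,-1\}^k$ is a multilinear polynomial. For each
$\bx$ expand it as
\[f(y)=\sum_{S\subset\{1,\dots,k\}}f_\bx(S)\prod_{i\in S}(y_i-h_{x_i}).\]
Let $F=f(G_1,\dots,G_k)$, where $G_i$ is $G$ acting on the $i$th factor.
Write $\mathbb E_\bx$ for expectation over the receiver's output with
input $\bx$. The centered factors have mean zero. Hence, for two such
functions $f,f'$,
\begin{align}
\tr\rho_\bx F&=\mathbb E_\bx f,\label{m1}\\
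\tr\rho_\bx(F')^*F&=\sum_Sf_\bx(S)f'_\bx(S)\prod_{i\in S}v_{x_i},
\label{m2}\\
\mathbb E_\bx f^2&=\sum_Sf_\bx(S)^2\prod_{i\in S}(1-h_{x_i}^2).\label{m3}
\end{align}

Suppose now that $(P,\Delta)$ satisfies (\ref{touch}), with common value
$j$. Put $\rho=VP$, $D=V\Delta$ and $f=W\Delta/WP$. Equations
(\ref{m1})--(\ref{m3}) give $\tr DF=j$ and $\tr\rho F^*F\le j$. Since $D$
is supported on the support of $\rho$,
\[\|F\rho^{1/2}-D\rho^{-1/2}\|_2^2=\tr\rho F^*F-j\le0.\]
Thus $F\rho=D$ and $\tr\rho F^*F=j$. Comparing (\ref{m2}) and (\ref{m3})
term by term, we conclude that
\begin{equation}\label{tight}
v_{x_i}=1-h_{x_i}^2\quad\text{if }P(\bx)f_\bx(S)\ne0,\ i\in S.
\end{equation}

\step{4) Reduction to one letter}
Under $WP$, the function $f$ has mean zero and second moment $j>0$. It
therefore depends on some coordinate, say the first. Write
$f=f_0+y_1f_1$, where $f_0,f_1$ depend on $y_2,\dots,y_k$ and $f_1\ne0$.
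Accordingly, $F=\mathrm{id}\otimes F_0+G\otimes F_1$.

For $\bx=(x_1,\bx')$ put
\[\alpha(\bx)=\tr\rho_{\bx'}F_1^*F_0,\qquad
\beta(\bx)=\tr\rho_{\bx'}F_1^*F_1.\]
Both numbers are real by (\ref{m2}). Since $f_1\neq0$, for every $\bx$
some $S$ containing $1$ has $f_\bx(S)\ne0$. If $P(\bx)>0$, then
(\ref{tight}) gives $\beta(\bx)>0$ and $\tr\rho_{x_1}G^*G=1$.

Multiply $F\rho=D$ on the right by $\mathrm{id}\otimes F_1^*$ and trace
out the last $k-1$ factors. This yields
\begin{multline*}
G\sum_\bx P(\bx)\beta(\bx)\rho_{x_1}\\
=\sum_\bx\bigl(\Delta(\bx)\mathbb E_{\bx'}f_1
-P(\bx)\alpha(\bx)\bigr)\rho_{x_1}.
\end{multline*}
The right side lies in $\mathcal L$. Normalizing the sum on the left, we
obtain $\sigma\in\mathcal K$ with
\[E:=G\sigma\in\mathcal L,\qquad\tr\sigma G^*G=1.\]
As $E$ is Hermitian, $E=\sigma G^*$. Therefore $\JR(E;\sigma)=1$, and
$\NR(E)\le1$. By (\ref{G}) and (\ref{hb}),
\[1=\tr EG=a_*g(E)\le a_*<1.\]
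This contradiction completes the proof.
\end{IEEEproof}

We can now determine the scope of the capacity formula in
\cite[Theorem~1]{CCD}. A wiretapper with pairwise orthogonal states makes
every rate zero, so we exclude that case.

\begin{Corollary}
Fix $k$ and finitely many wiretappers $V_1,\dots,V_T$, none of which has
pairwise orthogonal states. The secrecy capacity with CSI equals
$\min_tC_k(W_t,V_t)$ for all classical $W_1,\dots,W_T$ if and only if
every $V_t$ is commutative.
\end{Corollary}
\begin{IEEEproof}
The capacity is $\min_tC(W_t,V_t)$, which settles the commutative case.
Otherwise choose $W_t$ by Theorem~\ref{main}(b) for one noncommutative
$V_t$, and let the other receivers be noiseless. Their capacities are
positive, because $\chi(X;Z)<H(X)$ for uniform $X$. Thus the minimum of
the capacities is positive, while the minimum of the $C_k$ is zero.
\end{IEEEproof}

\begin{Remark}
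Theorem~\ref{main}(b) does not extend to all infinite alphabets. Suppose
the inputs are all pure states of a qubit, and the wiretapper receives the
input. Then $C_1=0$ forces $W$ to be linear in the state, so $W$ is a
measurement and $C=0$.
\end{Remark}

\begin{Remark}
The receivers in Theorem~\ref{main}(b) lie on one segment, but they depend
on $k$. We do not exhibit a single pair with $C_k<C$ for all $k$. The
theorem concerns the expressions $C_k$, and does not exclude formulas of
another kind.
\end{Remark}

\section{Wiretap Channels with Binary Input}\label{bin}
For two input letters, the receiver does not have to be specially chosen.

\begin{Theorem}\label{two}
Let $A=\{0,1\}$ and $[\rho_0,\rho_1]\ne0$. Let $W$ be positive, with any
finite output alphabet, and suppose that $C(W,V)=0$. Then for every $k$
the function $C_k$ vanishes on a neighbourhood of $(W,V)$, among pairs
with the same alphabets and Hilbert space.
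\end{Theorem}
\begin{IEEEproof}
Here $\ker V=0$. By Lemma~\ref{contact}, it again suffices to rule out
(\ref{touch}).

\step{1) A classical form of $\JR$}
We use Matsumoto's reverse test \cite{Mat}. Two positive semidefinite
matrices can be diagonalized simultaneously by congruence. Thus
\[\rho_x=\sum_iR(i|x)\,\phi_i\phi_i^*,\]
where $R$ is a classical channel and the $\phi_i$ are linearly independent
unit vectors. Their tensor products are also linearly independent.

If $\Phi$ has independent columns and $\Lambda>0$, then
$\Phi^*(\Phi\Lambda\Phi^*)^{-1}\Phi=\Lambda^{-1}$. Apply this to the
columns on which $RP$ is positive. At every block length we get
\begin{equation}\label{rev}
\JR(V\Delta;VP)=J(R\Delta;RP).
\end{equation}
Both sides are infinite if $R\Delta$ is nonzero outside the support of
$RP$.

\step{2) A strict comparison}
Consider one letter and $\Delta=(-1,1)$. For every $P$ we have
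$[VP,V\Delta]=[\rho_0,\rho_1]\ne0$. Since $J(W\Delta;WP)$ is finite,
(\ref{order}), (\ref{ln}) and (\ref{rev}) give
\[J(W\Delta;WP)<J(R\Delta;RP).\]
The ratio of the two sides is upper semicontinuous in $P$. By compactness
it is bounded by some $\eta\in(0,1)$.

Let $R_\eta$ be $R$ followed by erasure with probability $1-\eta$.
Lemma~\ref{hess} gives $C_1(W,R_\eta)=0$. Both channels are classical, so
$C_k(W,R_\eta)=0$. Hence, for $P\in P(A^k)$ and $\Delta$ of sum zero,
\begin{align*}
J(W\Delta;WP)&\le J(R_\eta\Delta;R_\eta P)\\
&\le\bigl(1-(1-\eta)^k\bigr)J(R\Delta;RP).
\end{align*}
The second inequality holds because complete erasure contributes nothing,
and no other erasure pattern increases Fisher information. Together with
(\ref{rev}), this excludes (\ref{touch}).
\end{IEEEproof}

We finish with key distribution at bit error rate $p\in(0,1/2)$. Under the
symmetric collective attacks considered in \cite{KGR,SRS,KR}, $W$ is the
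binary symmetric channel with crossover probability $p$. Let
$e_1,\dots,e_4$ be orthonormal. For BB84, the wiretapper holds the pure
state with vector
\[\sqrt{1-p}\,e_1+(-1)^x\sqrt p\,e_2.\]
For the six-state protocol she holds $\xi_x\xi_x^*+\zeta_x\zeta_x^*$,
where
\begin{align*}
\xi_x&=\sqrt{1-3p/2}\,e_1+(-1)^x\sqrt{p/2}\,e_2,\\
\zeta_x&=\sqrt{p/2}\,\bigl(e_3+(-1)^xe_4\bigr).
\end{align*}

With public communication from the sender, the key capacity is the
supremum over $k$ of
\[\frac1k\max\bigl(I(U;Y^k|M)-\chi(U;Z^k|M)\bigr),\]
where $X^k$ is uniform and $(U,M)$ is generated from it \cite{DW}. The
$k$th term is positive exactly when $C_k>0$. Indeed, each value of $M$
defines an admissible law of $(U,X^k)$. Conversely, any such law can be
obtained on a publicly announced event of positive probability, with $U$
constant otherwise.

Let $p_*$ and $p_k$ be the suprema of the error rates with $C>0$ and
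$C_k>0$, respectively.

\begin{Corollary}
For these attacks,
\begin{align*}
p_*&\ge1-\sqrt3/2=0.13397\ldots&&\text{for BB84},\\
p_*&\ge0.151&&\text{for six states}.
\end{align*}
For both protocols, $p_k<p_*$ for every finite $k$.
\end{Corollary}
\begin{IEEEproof}
Take $P$ uniform and $\Delta=(1/2,-1/2)$. Then
$J(W\Delta;WP)=(1-2p)^2$. Write $u=2\lambda-1$.

For BB84 put $c=1-2p$. The formula for $J_\lambda$ and (\ref{semi}) give
\[J_\lambda=\frac{1-c^2}{1-c^2u^2},\qquad
\int\frac{d\mu}{J_\lambda}=\frac{1-c^2/4}{1-c^2}.\]
Thus (\ref{harm}) fails when $c^4-8c^2+4<0$, which means
$p<1-\sqrt3/2$.

For the six-state protocol put
\[c=\frac{1-2p}{1-p},\qquad\kappa=\frac{2-3p}{3-4p},\qquad
b^2=1-\frac\kappa{1-p}.\]
Then $J_\lambda=p+(1-p)(1-c^2)/(1-c^2u^2)$, and so
\begin{align*}
\frac1{J_\lambda}&=\frac1p\Bigl(1-\frac\kappa{1-b^2u^2}\Bigr),\\
\int\frac{d\mu}{J_\lambda}
&=\frac1p\Bigl(1-\frac{2\kappa}{1+\sqrt{\kappa/(1-p)}}\Bigr).
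\end{align*}
At $p=0.151$ the integral exceeds $2.054$, while $(1-2p)^{-2}<2.053$.
Again (\ref{harm}) fails, so $C>0$.

The known cloning bounds give $p_*\le(2-\sqrt2)/4$ and $p_*\le1/6$,
respectively; see \cite{MCL,TBR}. At $p_*$ the channel $W$ is therefore
positive, and the wiretapper's states do not commute. Continuity of each
$C_k$ gives $C=0$ there. By Theorem~\ref{two}, $C_k$ vanishes in a
neighbourhood of $p_*$, so $p_k<p_*$.
\end{IEEEproof}

\begin{Remark}
Decreasing $p$ improves the receiver's channel and degrades the
wiretapper's, so the capacity is positive at every $p<p_*$. Our proof uses
long blocks and gives no useful lower bound on the rate near the
threshold. It does not determine $p_*$, nor decide the question in
\cite{TBR} of whether the BB84 threshold equals the cloning bound.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{Wyn} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst.
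Tech. J.} 54, 1355--1387, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory} 24, 339--348,
1978.
\bibitem{CCD} M. Cai, N. Cai and C. Deppe, ``Capacities of classical
compound quantum wiretap and classical quantum compound wiretap
channels,'' arXiv:1202.0773, 2012.
\bibitem{TBR} A. Tikku, M. Berta and J. M. Renes, ``Non-additivity in
classical-quantum wiretap channels,'' arXiv:2002.06580, 2020.
\bibitem{SRS} G. Smith, J. M. Renes and J. A. Smolin, ``Structured codes
improve the Bennett-Brassard-84 quantum key rate,'' \emph{Phys. Rev.
Lett.} 100, 170502, 2008.
\bibitem{ES} D. Elkouss and S. Strelchuk, ``Superadditivity of private
information for any number of uses of the channel,'' \emph{Phys. Rev.
Lett.} 115, 040501, 2015.
\bibitem{Low} ``Single-letter quantum capacity of low-noise channels,''
arXiv:2612.22841, 2026, Proposition~4.
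\bibitem{ZW2} C. Zhu and X. Wang, ``Private communication via
zero-private-capacity quantum channels,'' arXiv:2609.10520, 2026.
\bibitem{Cub} T. Cubitt et al., ``Unbounded number of channel uses may be
required to detect quantum capacity,'' \emph{Nat. Commun.} 6, 6739, 2015.
\bibitem{Unc} ``The uncomputability of quantum capacity,''
arXiv:2612.19998, 2026.
\bibitem{KGR} B. Kraus, N. Gisin and R. Renner, ``Lower and upper bounds
on the secret-key rate for quantum key distribution protocols using
one-way classical communication,'' \emph{Phys. Rev. Lett.} 95, 080501,
2005.
\bibitem{KR} O. Kern and J. M. Renes, ``Improved one-way rates for BB84
and 6-state protocols,'' \emph{Quantum Inf. Comput.} 8, 756--772, 2008.
\bibitem{Dev} I. Devetak, ``The private classical capacity and quantum
capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory} 51,
44--55, 2005.
\bibitem{CWY} N. Cai, A. Winter and R. W. Yeung, ``Quantum privacy and
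quantum wiretap channels,'' \emph{Probl. Inf. Transm.} 40, 318--336, 2004.
\bibitem{BCCD} H. Boche, M. Cai, N. Cai and C. Deppe, ``Secrecy capacities
of compound quantum wiretap channels and applications,'' arXiv:1302.3412,
2013.
\bibitem{Petz} D. Petz, ``Monotone metrics on matrix spaces,''
\emph{Linear Algebra Appl.} 244, 81--96, 1996.
\bibitem{vD} M. van Dijk, ``On a special class of broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory} 43, 712--714,
1997.
\bibitem{Hir} C. Hirche, ``Quantum estimation, channel orders, and private
capacity,'' arXiv:2610.03706, 2026.
\bibitem{SLT} M. Stasiuk, N. L\"utkenhaus and E. Y.-Z. Tan, ``The quantum
Chernoff divergence in advantage distillation for QKD and DIQKD,''
arXiv:2212.06975, 2022.
\bibitem{Aud} K. M. R. Audenaert et al., ``Discriminating states: the
quantum Chernoff bound,'' \emph{Phys. Rev. Lett.} 98, 160501, 2007.
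\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities
of information of Fisher and Shannon,'' \emph{Inf. Control} 2, 101--112,
1959.
\bibitem{KRS} R. K\"onig, R. Renner and C. Schaffner, ``The operational
meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory} 55,
4337--4347, 2009.
\bibitem{NS} M. Nussbaum and A. Szko\l a, ``The Chernoff lower bound for
symmetric quantum hypothesis testing,'' \emph{Ann. Statist.} 37,
1040--1057, 2009.
\bibitem{ZW1} C. Zhu and X. Wang, ``Quantum incapacity from observable
shadows,'' arXiv:2607.24693, 2026.
\bibitem{Mat} K. Matsumoto, ``A new quantum version of $f$-divergence,''
arXiv:1311.4722, 2013.
\bibitem{DW} I. Devetak and A. Winter, ``Distillation of secret key and
entanglement from quantum states,'' \emph{Proc. R. Soc. A} 461, 207--235,
2005.
\bibitem{MCL} T. Moroder, M. Curty and N. L\"utkenhaus, ``One-way quantum
key distribution: simple upper bound on the secret key rate,'' \emph{Phys.
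Rev. A} 74, 052301, 2006.
\end{thebibliography}
\end{document}
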